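# On the Breakdown Point of Learning Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial corruption structure learning of Ising models can withstand. For width $\lambda$ and minimum edge weight $\alpha\le\lambda/3$, the critical fraction of corrupted samples is exactly

$$\eta^*=\frac{e^{-2(\lambda-\alpha)}\sinh 2\alpha}{4\big(1+\cosh(2\lambda-2\alpha)\cosh 2\alpha\big)}.$$

Above $\eta^*$, recovery is impossible even on four spins. At any fixed level below $\eta^*$, a polynomial-time algorithm recovers a graph on $n$ vertices from $O(\log n)$ samples. We also find the exact threshold under Huber contamination.

## 1 Introduction

An Ising model describes binary variables that interact along the edges of a graph, and *structure learning* asks for this graph given samples. With clean data the problem can be solved efficiently whenever the model has bounded width $\lambda$ and its edge weights have magnitude at least $\alpha$.

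Lindgren et al. [2018] asked what happens when an adversary replaces an $\eta$-fraction of the samples. Their main theorem recovers the graph when $\eta<C_1\min\{\alpha^2,1\}e^{-C_2\lambda}$, and they show that recovery is impossible when $\eta>\min\{\alpha,1\}e^{-2(\lambda-\alpha)}$. These bounds leave open the power of $\alpha$, the exponent of $\lambda$, and the constant.

We settle all three for $\lambda\ge3\alpha$, that is, whenever the parameters permit a vertex of degree three. The threshold is the number $\eta^*$ above, which is asymptotic to $\alpha/(1+e^{2\lambda})^2$ as $\alpha\to0$. The lower bound comes from two four-cycles.

Our main result is the matching algorithm. It tolerates $\eta\le(1-\varepsilon)\eta^*$, and for fixed $\varepsilon$ and $\alpha\le1$ its running time is polynomial in $n$, $e^\lambda$ and $1/\alpha$. A simpler setting of its parameters tolerates a constant multiple of $\alpha e^{-4\lambda}$ in time nearly cubic in $n$. For $\alpha\le 1$ and fixed $\varepsilon$, both versions use at most $e^{O(1+\lambda)}\alpha^{-4}\log n$ samples, a bound of the same form as that of Lindgren et al. We do not claim that the sample size or running time is optimal.

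### 1.1 Related Work

**Ising Models** Efficient structure learning from logarithmically many clean samples is due to Bresler [2015], Vuffray et al. [2016] and Klivans and Meka [2017]. Wu et al. [2019] show that logistic regression succeeds with $O(\lambda^2e^{12\lambda}\alpha^{-4}\log n)$ samples. Feng et al. [2025, Lemma 15] bound the total variation distance between two Ising models from below by conditioning on all but two spins. For small $\alpha$ their bound has the order $\alpha e^{-4\lambda}$. We use the same conditioning and find the exact minimum. A separation bound of this kind does not by itself give an efficient learner.

**Robust Estimation** Prasad et al. [2020] study parameter estimation under Huber contamination, mainly at high temperature, with estimators that take exponential time. Diakonikolas et al. [2021] achieve Frobenius error $O(\eta\log(1/\eta))$ efficiently for zero-field models under Dobrushin's condition, using $\tilde O(n^2/\eta^2)$ samples. Goel et al. [2019] treat independent failures of coordinates. Our results need no high-temperature assumption.

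**Techniques** Testing independence in stratified $2\times2$ tables goes back to Mantel and Haenszel [1959], and stratifying by propensity scores to Rosenbaum and Rubin [1983]. That the error from stratifying is a product of two discrepancies is known in conditional independence testing [Kim et al., 2022, Chen et al., 2026]. Our score is a minimum distance functional in the spirit of Donoho and Liu [1988], and the search over conditioning sets follows Bresler et al. [2013]. We also use boosting against a family of tests [Trevisan et al., 2009, Hébert-Johnson et al., 2018] and Maurey's sampling argument [Pisier, 1981]. We prove everything we need about these tools.

## 2 Problem Setup

An Ising model $\mathcal D$ on $\{-1,1\}^n$ assigns probabilities

$$\mathcal D(X)\propto\exp\Big(\sum_{i<j}A_{ij}X_iX_j+\sum_i\theta_iX_i\Big),$$

where $A$ is symmetric with zero diagonal. Its graph consists of the pairs with $A_{ij}\ne0$. The learner knows $\alpha,\lambda>0$ for which the following hold.

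**A1:** Every edge satisfies $|A_{ij}|\ge\alpha$.

**A2:** Every vertex satisfies $\sum_j|A_{ij}|+|\theta_i|\le\lambda$.

**Definition** ($\eta$-contaminated samples). The learner sees $N$ independent draws from $(1-\eta)\mathcal D+\eta\mathcal E$, for an unknown distribution $\mathcal E$. This is Huber's model.

**Definition** ($\eta$-corrupted samples). An adversary inspects $N$ independent draws from $\mathcal D$ and replaces at most $\eta N$ of them. The learner sees the result.

Write $\beta=\lambda-\alpha$ and $\bar\alpha=\min\{\alpha,1\}$, and define

$$\Delta=\frac{e^{-2\beta}\sinh2\alpha}{2(1+\cosh2\beta\cosh2\alpha)}.$$

The thresholds will be $\eta^*=\Delta/2$ for corruption and $\Delta/(1+\Delta)$ for contamination. Directly from the definition,

$$\tfrac14e^{-4\beta}\tanh2\alpha\le\Delta\le e^{-4\beta}\tanh2\alpha .$$

When $\lambda\ge3\alpha$ this gives

$$\Delta\le2\bar\alpha e^{-8\lambda/3}<\tfrac1{10},\qquad e^{4\lambda}\Delta\le2\bar\alpha e^{4\alpha}.\tag{1}$$

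The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants in all statements and proofs. Running times count real arithmetic operations.

## 3 Inachievability Results

We start from a standard two-point argument (see, for example, Chen et al. [2018]).

**Lemma 1.** *Suppose $d_{\rm TV}(\mathcal D_1,\mathcal D_2)=d<1$, and consider any test between the two distributions.*

1. *Given $\eta$-contaminated samples with $\eta\ge d/(1+d)$, its worst-case error probability is at least $1/2$.*
2. *Given $\eta$-corrupted samples with $\eta>d/2$, its worst-case error probability is at least a positive constant independent of $N$, and at least $1/2-o(1)$ as $N\to\infty$.*

*Proof.* In the first case the measure $(1-\eta)\max\{\mathcal D_1,\mathcal D_2\}$ has mass $(1-\eta)(1+d)\le1$. Any distribution that dominates it is a contamination of both.

In the second case, couple the two datasets so that they differ in $\mathrm{Bin}(N,d)$ positions. Form a hybrid dataset that takes half of these positions from each, up to rounding. An adversary holding either dataset can sample the other from the coupling, and can afford the hybrid when there are at most $2\lfloor\eta N\rfloor$ differences. The two error probabilities therefore sum to at least $\Pr[\mathrm{Bin}(N,d)\le2\lfloor\eta N\rfloor]$. This is positive for every $N$ and tends to $1$. □

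**Theorem 2.** *Let $\lambda\ge2\alpha$ and $n\ge4$. There are two Ising models satisfying A1 and A2, with different graphs and no external field, at total variation distance exactly $\Delta$. Hence no number of samples allows recovery with arbitrarily high probability under corruption $\eta>\Delta/2$ or contamination $\eta\ge\Delta/(1+\Delta)$.*

*Proof.* Leave all but four spins isolated, and let $\mathcal D_l\propto e^{H_l}$, where

$$H_1=\beta(X_1X_2+X_3X_4)+\alpha(X_1X_3+X_2X_4),$$

$$H_2=\beta(X_1X_2+X_3X_4)+\alpha(X_1X_4+X_2X_3).$$

Both models have width $\lambda$ and minimum weight $\alpha$. On the four spins, both have partition function $Z=8(1+\cosh2\beta\cosh2\alpha)$.

Since $H_1-H_2=\alpha(X_1-X_2)(X_3-X_4)$, the models differ only on the four configurations with $X_1\ne X_2$ and $X_3\ne X_4$. There $H_1=-2\beta+2\alpha X_1X_3$ and $H_2=-2\beta-2\alpha X_1X_3$. The distance is therefore $4e^{-2\beta}\sinh(2\alpha)/Z=\Delta$, and Lemma 1 applies. □

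## 4 Achievable Results

Both bounds of Theorem 2 are attained.

**Theorem 3.** *Let $\lambda\ge3\alpha$ and $\varepsilon,\delta\in(0,1)$, and put $K=\varepsilon^{-4}(\alpha+\ln(2/\varepsilon))$. Let $\mathcal D$ satisfy A1 and A2. Suppose that the samples are either*

- *$\eta$-corrupted with $\eta\le(1-\varepsilon)\Delta/2$, or*
- *$\eta$-contaminated with $\eta\le(1-\varepsilon)\Delta/(1+\Delta)$.*

*In each case there is an algorithm that recovers the graph of $\mathcal D$ with probability at least $1-\delta$ from*

$$N=2^{O(K)}\,\frac{1+\lambda}{\Delta^3}\Big(\frac1{\bar\alpha}+\ln\frac n\delta\Big)$$

*samples, in time $n^{O(K)}\mathrm{poly}(N)$.*

The exponent of $n$ becomes three if we ask only for the order of the threshold when $\alpha\le1$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $\lambda\ge\alpha$. If $\eta\le c\bar\alpha e^{-4\lambda}$, then in either model the graph can be recovered with probability at least $1-\delta$ from*

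$$N=O\big((1+\lambda)e^{12\lambda}\bar\alpha^{-3}(\bar\alpha^{-1}+\ln(n/\delta))\big)$$

*samples, in time $n^3\mathrm{poly}(N)$.*

We do not determine the exact threshold when $\lambda<3\alpha$. For $\alpha\le1$, Theorem 4 has the optimal order in that range too, since a single edge of weight $\alpha$ is at distance $\frac12\tanh\alpha$ from the uniform distribution.

The algorithm decides each pair $\{i,j\}$ separately. Write $x=X_i$, $y=X_j$ and $a=A_{ij}$, and let $z$ be the remaining spins. Given $z$, the pair $(x,y)$ has law

$$Q_{a,u,v}(x,y)\propto e^{axy+ux+vy},$$

where $u(z)=\theta_i+\sum_{l\ne i,j}A_{il}z_l$ and $v(z)$ is the analogous field at $j$. By A2, $|u|,|v|\le\lambda-|a|$.

We estimate $u$ and $v$, group samples with similar estimates, and measure the cost of making $x$ and $y$ independent within each group. We assume $\lambda\ge3\alpha$ from here on. Section 4.2 reduces Theorem 4 to this case.

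### 4.1 Separation of Two-Spin Tables

A *table* is a function $p:\{-1,1\}^2\to[0,\infty)$, and $|p|$ denotes the sum of its entries. The *coupling* of a positive table is

$$J(p)=\tfrac14\sum_{x,y}xy\ln p(x,y),$$

so that $J(Q_{a,u,v})=a$. A positive table is *$\lambda$-bounded* if any two entries in a common row or column have ratio at most $e^{2\lambda}$. The conditional tables of $\mathcal D$ are $\lambda$-bounded, and so are their positive combinations.

To obtain the exact constant, we price the removal and the addition of mass differently. With $\Lambda=e^{2\lambda}$ and $k=e^{4\alpha}$, set

$$w_-=\frac{\Lambda^2+2\Lambda+k}{k-1},\qquad w_+=\frac{\Lambda^2/k+2\Lambda+1}{k-1},$$

$$\rho(p,q)=w_-\,|(p-q)_+|+w_+\,|(q-p)_+|.$$

The cost $\rho$ is not symmetric, but it satisfies the triangle inequality. Moreover $w_-\ge1$ and

$$w_-+w_+=\frac{4\Lambda+(e^{4\beta}+1)(k+1)}{k-1}=\frac1\Delta.\tag{2}$$

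Let $\gamma=\varepsilon\bar\alpha/200$, and let $\mathcal N$ be the set of nearly independent tables,

$$\mathcal N=\{q:\ e^{-4\gamma}q_{+-}q_{-+}\le q_{++}q_{--}\le e^{4\gamma}q_{+-}q_{-+}\}.$$

**Lemma 5.** *If $p$ is $\lambda$-bounded, $|J(p)|\ge\alpha-\gamma$ and $q\in\mathcal N$, then $\rho(p,q)\ge(1-\varepsilon/10)|p|$.*

The proof is in Section 5 of the Appendix. Summing over $z$, using (2) and letting $\varepsilon\to0$ shows that $\Delta$ is the least total variation distance between two models that satisfy A1 and A2 and have different graphs.

### 4.2 Robust Estimation of the Local Fields

The two theorems use the same algorithm with different parameters.

- For Theorem 3, take $\kappa=1$. Let $m$ be the least odd integer above $C_0\varepsilon^{-4}$, for a large constant $C_0$, and let $s=2\lceil4608\,m(4\alpha+\ln2m)\rceil$. Thus $m,s=O(K)$.
- For Theorem 4, first replace $\alpha$ by $\bar\alpha/3$, so that $\alpha\le\min\{1,\lambda/3\}$. Take $\varepsilon=1/2$, $m=1$, $s=0$, and a small constant $\kappa\le1/4$. Choose $c$ so that $\eta\le\kappa\Delta$.

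In both cases put

$$B=1+\lambda,\qquad \xi=\kappa\Delta,\qquad T=\Big\lceil\frac{7B}\xi\Big\rceil,\qquad t=\frac B{12\sqrt m},\qquad\omega=\frac{\kappa\sqrt{\bar\alpha}}{96\sqrt m}.$$

Then $\eta\le\xi$, and $\eta$ obeys the bound in Theorem 3.

Let $\mathcal H$ consist of the functions $\pm1$ and $\pm z_l$. Let $\mathrm{Maj}:[-1,1]^m\to[-1,1]$ be the multilinear extension of the majority function. For a current estimate $f(z)$ with $|f|\le\lambda$, the family of tests is

$$\mathcal G(f)=\Big\{\mathrm{Maj}\Big(\frac{h_1-f/B}2,\dots,\frac{h_m-f/B}2\Big):h_1,\dots,h_m\in\mathcal H\Big\}.$$

Taking majorities amplifies small errors in $f$ by a factor of order $\sqrt m$. The tests remain bounded by one, so the adversary's influence does not grow.

The procedure below takes a guess $b$ for $a$ from the grid $\xi\mathbb Z\cap[-\lambda,\lambda]$. We write $\hat{\mathrm E}$ for the average over the observed samples.

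**Algorithm 1** $\mathrm{Fit}(i,j,b)$

1. Set $f=0$ and $\sigma=1$.
2. While $\sigma\ge6\xi$, for at most $T$ iterations:
   - Find $g\in\mathcal G(f)$ maximizing $\hat V(g)=\hat{\mathrm E}[(x-\tanh(f(z)+by))\,g(z)]$.
   - If $\hat V(g)\ge2\sigma$, replace $f$ by $f+\sigma g$, clipped to $[-\lambda+|b|,\lambda-|b|]$. Otherwise halve $\sigma$.
3. Return $f$.

Let $f_b$ and $f'_b$ be the outputs of $\mathrm{Fit}(i,j,b)$ and $\mathrm{Fit}(j,i,b)$. Let $b^*$ be $a$ rounded toward zero to the grid. The next two lemmas hold on a single event $\mathcal A$ of probability at least $1-\delta$, defined in Section 6. Their expectations and probabilities refer to a fresh draw from $\mathcal D$.

**Lemma 6.** *Put $f=f_{b^*}$, $D=u-f$ and*

$$L(z)=\mathrm E\big[\,|\tanh(u+ay)-\tanh(f+ay)|\ \big|\ z\big].$$

*On $\mathcal A$ we have $\mathrm E[L\min\{|D|/t,1\}]\lesssim\xi$. The analogous bound holds for $D'=v-f'_{b^*}$.*

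### 4.3 Testing for an Edge

A bar over an estimate denotes rounding toward zero to a multiple of $\omega$. For a grid value $b$ and a set $S$ of coordinates of $z$, let $\pi(b,S)$ be the partition of $\{-1,1\}^{n-2}$ according to the values of

$$(\bar f_0,\ \bar f'_0,\ \bar f_b,\ \bar f'_b,\ z_S).$$

For a cell $C$, let $p_C(x,y)=\Pr_{\mathcal D}[z\in C,X_i=x,X_j=y]$, and let $r_C$ be the corresponding table of observed frequencies. A cell is *bad* if $|J(p_C)-a|>\gamma$. A partition is *good* if its bad cells have total probability at most $\varepsilon/20$.

**Lemma 7.** *On $\mathcal A$ there is a set $S^*$ of size at most $s$ such that every partition on whose cells $\bar f_{b^*}$, $\bar f'_{b^*}$ and $z_{S^*}$ are constant is good.*

The set $S^*$ is needed for the sharp constant. Lemma 6 permits rare values of $z$ with large estimation error, and their effect may be as large as that of the corruption. A few coordinates suffice to move most of these values into separate cells.

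Define

$$\mathrm{Score}(\pi)=\sum_{C\in\pi}\min\Big\{|r_C|,\ \inf_{q\in\mathcal N}\rho(r_C,q)\Big\},$$

$$W_{ij}=\min_{|S|\le s}\ \max_{b,\ |S'|\le s}\ \mathrm{Score}\big(\pi(b,S\cup S')\big).$$

**The algorithm reports the edge $\{i,j\}$ exactly when $W_{ij}>\vartheta$.** Under corruption, $\vartheta=1/2$. Under contamination, $\vartheta=\eta_1w_-+\varepsilon/2$, where $\eta_1=(1-\varepsilon)\Delta/(1+\Delta)$. Section 6 proves Lemmas 6 and 7 and the correctness of this rule.

# Appendix

## 5 Proof of Lemma 5

*Proof.* Let $k'$, $w'_\pm$ and $\rho'$ be defined with $\alpha-\gamma$ in place of $\alpha$. Since $\lambda\ge3\alpha$, we have $\Lambda\ge(k')^{3/2}$.

By scaling, and by flipping $y$ if necessary, assume $|p|=1$ and $J(p)>0$. Let $p_1\ge p_4$ be the entries with $xy=1$, and $p_2\ge p_3$ those with $xy=-1$. Index $q$ by the same positions. Put

$$k_p=\frac{p_1p_4}{p_2p_3}\ge k',\qquad d=p_1p_4-p_2p_3.$$

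*Step 1: the determinant.* Boundedness gives $p_1/p_4=p_1^2/(k_pp_2p_3)\le\Lambda^2/k_p$ and $p_3/p_4\le p_2/p_4=p_1/(k_pp_3)\le\Lambda/k_p$. Hence $1/p_4\le1+(2\Lambda+\Lambda^2)/k_p$, and

$$\frac{p_1}d=\frac1{p_4(1-1/k_p)}\le\frac{\Lambda^2+2\Lambda+k_p}{k_p-1}\le w'_-.\tag{3}$$

Similarly $p_1/p_3,\,p_4/p_3\le\Lambda$ and $p_2/p_3=p_1p_4/(k_pp_3^2)\le\Lambda^2/k_p$, so

$$\frac{p_2}d=\frac1{p_3(k_p-1)}\le\frac{\Lambda^2/k_p+2\Lambda+1}{k_p-1}\le w'_+.\tag{4}$$

The last step in each line uses that the fraction decreases in $k_p$.

*Step 2: adding mass.* We claim that

$$(p_2+e_2)(p_3+e_3)\le p_1p_4\quad\text{whenever }e_2,e_3\ge0\text{ and }e_2+e_3=1/w'_+.\tag{5}$$

Let $G=\sqrt{p_1p_4}$. If $p_2\ge G$, then (4) gives $1/w'_+\le d/p_2\le p_2-p_3$. The product in (5) then equals

$$p_2(p_3+1/w'_+)-e_2(p_2-p_3-e_3)\le p_2p_3+d=p_1p_4.$$

If $p_2<G$, then $(G-p_2)(G-p_3)\ge0$ gives $p_2+p_3\le G(1+1/k')$. Also $p_4\le G$ and $p_1=G\sqrt{p_1/p_4}\le G\Lambda/\sqrt{k'}$. Adding these three bounds and multiplying by $k'$,

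$$k'\le G\big(\Lambda\sqrt{k'}+2k'+1\big)\le G\big(\Lambda^2/k'+2\Lambda+1\big)=G(k'-1)w'_+.$$

The middle step uses $\Lambda\ge(k')^{3/2}$. Thus $1/w'_+\le G(1-1/k')$. The two factors in (5) therefore sum to at most $2G$, which proves the claim.

*Step 3: the cost.* We show that $\rho'(p,q)\ge1-5\gamma/\bar\alpha$, and may assume $\rho'(p,q)<1$. Write $E_-=|(p-q)_+|$ and $E_+=|(q-p)_+|$. By (3),

$$q_1q_4\ge p_1p_4-p_1E_-\ge p_1p_4-d\,w'_-E_-.$$

The product in (5) is convex along every ray with $e_2,e_3\ge0$, and $E_+<1/w'_+$. So (5) gives

$$q_2q_3\le p_2p_3+d\,w'_+E_+\le p_1p_4.$$

Subtracting and using $q\in\mathcal N$,

$$d\,(1-\rho'(p,q))\le q_1q_4-q_2q_3\le(e^{4\gamma}-1)p_1p_4\le d\,\frac{e^{4\gamma}-1}{1-1/k'}\le\frac{5\gamma d}{\bar\alpha}.$$

Here we used $\gamma\le\bar\alpha/200$ and $1-1/k'\ge0.98\bar\alpha$.

Finally,

$$\frac{w_\pm}{w'_\pm}\ge e^{-4\gamma}\frac{k'-1}{k-1}=e^{-4\gamma}\Big(1-\frac{1-e^{-4\gamma}}{1-e^{-4\alpha}}\Big)\ge1-\frac{9\gamma}{\bar\alpha}.$$

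Therefore $\rho(p,q)\ge1-14\gamma/\bar\alpha\ge1-\varepsilon/10$. □

## 6 Proof of Achievability

We first define the event $\mathcal A$. Let $\mu$ be the law of the independent draws, so that $\mu=\mathcal D$ under corruption and $\mu=(1-\eta)\mathcal D+\eta\mathcal E$ under contamination. Let $\mu_N$ be their empirical distribution before any replacement.

Each iteration of Fit either chooses one of at most $(2n)^m$ tuples or halves $\sigma$. For fixed $(i,j,b)$, at most $((2n)^m+2)^T$ functions $f$ can therefore arise over all possible datasets. Let $\mathcal A$ be the event that both of the following hold.

- **(E1)** For every $(i,j,b)$, every such $f$ and every $g\in\mathcal G(f)$, the means of $(x-\tanh(f+by))g$ under $\mu_N$ and $\mu$ differ by at most $\xi$.
- **(E2)** For every partition that the algorithm can form on any dataset, the laws of $(\text{cell},x,y)$ under $\mu_N$ and $\mu$ are within total variation distance $\varepsilon\Delta/20$.

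These families are fixed in advance, so the adversary's access to the data creates no dependence problem. The logarithm of their size is $O((Tm+s)\ln n)$.

Each partition has at most $M=4^s(2\lambda/\omega+1)^4$ cells. By (1), $B^3/\bar\alpha\lesssim1/\Delta$, and so $M\lesssim4^sm^2\kappa^{-4}B/(\bar\alpha\Delta)$. Apply Hoeffding's inequality and a union bound, which for (E2) also runs over at most $2^{4M}$ events per partition. We obtain $\Pr[\mathcal A]\ge1-\delta$ with

$$N=O\Big(\frac{M+(Tm+s)\ln n+\ln(1/\delta)}{\varepsilon^2\xi^2}\Big).$$

This is within the bounds of Theorems 3 and 4. We assume $\mathcal A$ from now on.

*Proof of Lemma 6.* For a current estimate $f$, define $D$ and $L$ as in the lemma, and let

$$V(g)=\mathrm E[(\tanh(u+ay)-\tanh(f+ay))\,g].$$

Since $\mathrm E[x\mid y,z]=\tanh(u+ay)$, we have $|\hat V(g)-V(g)|\le6\xi$. Indeed, sampling contributes at most $\xi$, the adversary at most $4\eta\le4\xi$, and replacing $b^*$ by $a$ at most $\xi$.

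Let $\varphi(r)=\mathrm{Maj}(r,\dots,r)$. This function is odd, with $\varphi(1)=1$ and

$$\varphi'(r)=m\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-r^2)^{(m-1)/2}.$$

It is increasing and concave on $[0,1]$, and $\varphi'\ge\sqrt{m/(2e)}$ on $[0,1/\sqrt m]$. Hence, for $r\in[0,1]$,

$$\varphi(r)\ge r,\qquad\varphi(r)\ge\tfrac13\min\{\sqrt m\,r,1\}.\tag{6}$$

By A2, $u/B$ is a convex combination of the functions in $\mathcal H$; unused weight is split equally between $1$ and $-1$. Draw $h_1,\dots,h_m$ independently from this combination. By multilinearity, the resulting test has mean $\varphi(D(z)/2B)$ at each $z$. The difference of hyperbolic tangents in $V$ has the sign of $D$, so

$$\mathrm E[L\,\varphi(|D|/2B)]\le\max_{g\in\mathcal G(f)}V(g).\tag{7}$$

To count iterations, use the potential

$$\Psi(f)=\mathrm E[\ln\cosh(f+ay)-\ln\cosh(u+ay)-(f-u)\tanh(u+ay)].$$

Convexity, (6) and (7) give $0\le\Psi\le\mathrm E[L|D|]\le2B\max_gV(g)$. Clipping cannot increase $\Psi$, because $|b^*|\le|a|$ puts $u(z)$ inside the clipping interval. Since $(\ln\cosh)''\le1$, an update with step $\sigma\ge6\xi$ lowers $\Psi$ by at least

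$$\sigma(2\sigma-6\xi)-\sigma^2/2\ge\sigma^2/2.$$

When a value of $\sigma$ is first reached, $\max_g\hat V(g)<4\sigma$. If $\sigma\ge6\xi$, it follows that $\Psi\le10B\sigma$ at that moment. So at most $20B/\sigma+1\le21B/\sigma$ iterations use this value. Summing over $\sigma=1,\frac12,\dots$ with $\sigma\ge6\xi$ gives at most $7B/\xi\le T$ iterations.

The procedure therefore ends with $\sigma<6\xi$, and then $\max_gV(g)\le4\sigma+6\xi\le30\xi$. By (6), $\varphi(|D|/2B)\ge\frac1{72}\min\{|D|/t,1\}$, and (7) completes the proof. □

*Proof of Lemma 7.* Write $f,f'$ for $f_{b^*},f'_{b^*}$. Note that $t\ge1/(12\sqrt m)$ and $\omega\le t/8$.

In the setting of Theorem 3, suppose first that $\lambda/\alpha<m$. Then $i$ and $j$ have at most $2m\le s$ other neighbors, and we take these as $S^*$. Both fields are constant on every cell, so no cell is bad. In that setting we may thus assume $\lambda/\alpha\ge m$.

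*Step 1: consequences of Lemma 6.* Since $|u+ay|\le\lambda$, we have $L\gtrsim e^{-2\lambda}\min\{|D|,1\}$. Lemma 6 then gives

$$\Pr[|D|>t/8]\lesssim\sqrt m\,e^{2\lambda}\xi,\qquad \mathrm E[D^2\mathbf 1_{|D|\le t}]\lesssim t(1+t)e^{2\lambda}\xi,\qquad \mathrm E[L\mathbf 1_{|D|>t}]\lesssim\xi.\tag{8}$$

The analogous bounds hold for $D'$.

*Step 2: large errors.* Let $U=\{z:|D|>t\text{ or }|D'|>t\}$, and define the entrywise ratio

$$R_z=Q_{a,u,v}\big/Q_{a,\bar f,\bar f'}.$$

We write $\|\cdot\|$ for the largest absolute entry.

Fix $z$ with $|D|>t$. Let $p=Q_{a,u,v}$, $q=Q_{a,f,f'}$ and $\psi=p/q\propto e^{Dx+D'y}$. The table $q$ is $(\lambda+1)$-bounded, so its entries are $\gtrsim e^{-4\lambda}$. At a maximizer $(x,y)$ of $\psi$,

$$\begin{aligned}(1-e^{-2|D|})\|\psi\|&=\psi(x,y)-\psi(-x,y)\\&=\Big(\frac1{q(x,y)}+\frac1{q(-x,y)}\Big)\,p(y)\,\big(p(x\mid y)-q(x\mid y)\big)\lesssim e^{4\lambda}L.\end{aligned}$$

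Rounding $f$ and $f'$ changes $\psi$ by a factor of at most $e^{4\omega}$. Hence $\|R_z\|\lesssim\sqrt m\,e^{4\lambda}L$. Arguing symmetrically for $D'$ and using (8),

$$\mathrm E[\|R_z\|\mathbf 1_U]\lesssim\sqrt m\,e^{4\lambda}\xi.\tag{9}$$

*Step 3: choosing $S^*$.* In the setting of Theorem 3, let $\tau=e^{-4\alpha}/m$. Draw $s/2$ functions independently from the convex combination representing $u/B$, and let $\tilde u$ be $B$ times their average. Define $\tilde v$ in the same way. Let $S^*$ be the set of coordinates used. For every $z$, Hoeffding's inequality bounds the probability over this draw that $|\tilde u-u|>t/4$ by

$$2\exp\Big(-\frac{s/2}{4608\,m}\Big)\le\tau,$$

and likewise for $\tilde v$. Consider the set

$$F=\{z:|\tilde u-\bar f|>t/2\ \text{ or }\ |\tilde v-\bar f'|>t/2\}.$$

It is a union of cells in any partition covered by the lemma. Each $z\in U$ lies in $F$ with probability at least $1-\tau$. Each $z$ with $|D|,|D'|\le t/8$ lies in $F$ with probability at most $2\tau$. By (8), (9) and Markov's inequality, some draw satisfies both

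$$\Pr[F]\lesssim\tau+\sqrt m\,e^{2\lambda}\xi\qquad\text{and}\qquad\mathrm E[\|R_z\|\mathbf 1_{U\setminus F}]\lesssim\tau\sqrt m\,e^{4\lambda}\xi.$$

Fix such a draw. By (1), $e^{2\lambda}\xi\lesssim\bar\alpha e^{-2\lambda/3}\lesssim\alpha/\lambda\le1/m$ and $e^{4\lambda}\xi\le2\bar\alpha e^{4\alpha}$. As $\kappa=1$, we obtain

$$\Pr[F]\lesssim\frac\kappa{\sqrt m},\qquad\mathrm E[\|R_z\|\mathbf 1_{U\setminus F}]\lesssim\frac{\kappa\bar\alpha}{\sqrt m}.\tag{10}$$

In the setting of Theorem 4, take $S^*=\emptyset$ and $F=\emptyset$. Then (10) follows directly from (9) and (1), because $m=1$ and $\alpha\le1$.

*Step 4: small errors.* The function $\ell_z=\ln R_z$ is affine in $(x,y)$, and

$$\|\ell_z\|\le\nu(z):=2(|D|+|D'|+2\omega).$$

Define $Y=\nu^2e^\nu$ outside $U$ and $Y=\|R_z\|$ on $U$. Outside $U$ we have $Y\lesssim\omega^2+e^{4t}(D^2+D'^2)$, as one sees by distinguishing whether $|D|+|D'|\le\omega$.

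Now $4t\le B/3$ and $t(1+t)\le B^2/\sqrt m$. So (8), (10) and (1) give

$$\mathrm E[Y\mathbf 1_{F^c}]\lesssim\omega^2+\frac{B^2e^{7\lambda/3}\xi}{\sqrt m}+\frac{\kappa\bar\alpha}{\sqrt m}\lesssim\frac{\kappa\bar\alpha}{\sqrt m}.\tag{11}$$

*Step 5: the coupling of a cell.* Fix a cell $C$ outside $F$, and put $Y_C=\mathrm E[Y\mid C]$. The table $Q_{a,\bar f,\bar f'}$ is constant on $C$, so we can write

$$\frac{p_C}{\Pr[C]\,Q_{a,\bar f,\bar f'}}=\mathrm E[R_z\mid C]=1+\ell+\chi,\qquad\text{where }\ell=\mathrm E[\ell_z\mathbf 1_{U^c}\mid C].$$

Jensen's inequality gives $\|\ell\|^2\le Y_C$. Outside $U$ we have $\|R_z-1-\ell_z\|\le Y$. On $U$ we have $\|R_z-1\|\le Y$, since $R_z\ge0$ and $\|R_z\|\ge1$. Hence $\|\chi\|\le Y_C$.

If $Y_C\le\gamma/3$, then

$$\|\ln(1+\ell+\chi)-\ell\|\le\|\chi\|+\|\ell+\chi\|^2\le3Y_C\le\gamma.$$

The function $\ell$ is affine, so $\sum_{x,y}xy\,\ell(x,y)=0$. It follows that $|J(p_C)-a|\le\gamma$.

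By (10), (11) and Markov's inequality, the bad cells have total probability at most

$$\Pr[F]+\frac3\gamma\,\mathrm E[Y\mathbf 1_{F^c}]\lesssim\frac\kappa{\varepsilon\sqrt m}.$$

This probability is at most $\varepsilon/20$ when $C_0$ is large enough in the first setting, and when $\kappa$ is small enough in the second. □

*Proof of Theorems 3 and 4.* Let $\pi$ be a good partition formed by the algorithm, and let $\zeta\in(0,1]$.

If $a=0$, then $\zeta p_C\in\mathcal N$ for every cell that is not bad. For a bad cell we use $|r_C|\le|p_C|+\rho(r_C,\zeta p_C)$, which holds because $w_-\ge1$. Therefore

$$\mathrm{Score}(\pi)\le\frac\varepsilon{20}+\sum_C\rho(r_C,\zeta p_C).\tag{12}$$

If $|a|\ge\alpha$, Lemma 5 applies to $\zeta p_C$ for every cell that is not bad. By the triangle inequality and $w_-\ge1$, both terms in the minimum for that cell are at least $(1-\varepsilon/10)\zeta|p_C|-\rho(\zeta p_C,r_C)$. Bad cells contribute a nonnegative amount, so

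$$\mathrm{Score}(\pi)\ge\zeta-\frac{3\varepsilon}{20}-\sum_C\rho(\zeta p_C,r_C).\tag{13}$$

*Corruption.* Take $\zeta=1$. By (E2), the probability distributions $(p_C)$ and $(r_C)$ are within total variation distance $\eta+\varepsilon\Delta/20$. By (2), each of the sums in (12) and (13) equals their distance divided by $\Delta$. Each is thus at most $(1-\varepsilon)/2+\varepsilon/20$.

*Contamination.* Take $\zeta=1-\eta$. The tables of $\mu$ are obtained from $(\zeta p_C)$ by adding total mass $\eta$. By (E2), (2) and the triangle inequality, the sum in (12) is at most $\eta w_-+\varepsilon/20$, and the sum in (13) is at most $\eta w_++\varepsilon/20$. We also have $\eta\le\eta_1$ and, by (2), $\eta_1(1+w_-+w_+)=1-\varepsilon$.

In both models we conclude that a good partition satisfies

$$\mathrm{Score}(\pi)\le\vartheta-\tfrac{2\varepsilon}5\ \text{ if }a=0,\qquad\mathrm{Score}(\pi)\ge\vartheta+\tfrac{3\varepsilon}{10}\ \text{ if }|a|\ge\alpha.\tag{14}$$

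If $a=0$, then $b^*=0$. With $S=S^*$, Lemma 7 shows that every partition $\pi(b,S\cup S')$ is good, so $W_{ij}<\vartheta$. If $|a|\ge\alpha$, then for every $S$ the partition $\pi(b^*,S\cup S^*)$ is good, so $W_{ij}>\vartheta$. Every pair is therefore decided correctly on $\mathcal A$.

It remains to bound the running time. There are $O(n^2T)$ calls to Fit. Each scans at most $(2n)^m$ tests in each of at most $T$ iterations, and needs $f$ only at the observed samples. There are $O(n^{2+2s}T)$ scores, each involving at most $N$ occupied cells.

Each infimum is a semialgebraic problem of fixed size in four variables. Bisection computes a cell's contribution to within $\varepsilon|r_C|/20$ in $O(\ln(2/\varepsilon))$ operations, and the margins in (14) absorb the total error of $\varepsilon/20$. The running time is $n^{O(K)}\mathrm{poly}(N)$ for Theorem 3 and $n^3\mathrm{poly}(N)$ for Theorem 4. □
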